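\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\bin}{\operatorname{binomial}}

\title{\bf Recovering Shredded Random Matrices:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\setstretch{1.1}
\maketitle

\begin{abstract}
Let $M$ be an $n\times n$ matrix of i.i.d.\ Bernoulli$(p)$ entries whose rows and columns are given to us in unknown orders. Atamanchuk, Devroye and Vicenzo gave an algorithm that finds all orderings consistent with this information. Suppose that $\frac{16(1+\epsilon)\log^2(n)}{n(\log\log(n))^2}\le p\le\frac12$ for a fixed $\epsilon>0$. We give a short proof of their result that, with high probability, the algorithm recovers $M$ uniquely in $O(n^2)$ time. Their theorem also asserts an expected time of $O(n^2)$ when $16$ is replaced by $36$. We show that this is false for the algorithm as they state it. After one change to its exhaustive search, the assertion holds, already with the constant $16$, and it follows from the same short argument.
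\end{abstract}

\section{Introduction}

This paper concerns the recovery of a binary matrix $M=(m_{ij})_{i,j=1}^n$ that has been shredded. We receive its rows $\rho_1,\dots,\rho_n$ and its columns $\gamma_1,\dots,\gamma_n$, each list in an arbitrary order. A \emph{solution} is a pair $(\sigma,\tau)$ of permutations of $[n]=\{1,\dots,n\}$ such that
\[
\begin{bmatrix}\rho_{\sigma_1}\\ \vdots\\ \rho_{\sigma_n}\end{bmatrix}
=\begin{bmatrix}\gamma_{\tau_1}\ \cdots\ \gamma_{\tau_n}\end{bmatrix}.
\]
The true ordering is a solution, and $M$ is \emph{uniquely reconstructible} if there is no other. We take the entries to be independent with $\prob(m_{ij}=1)=p$, where $p=p(n)$ is known. Except in Section 5, we assume that $n$ is large and that, for a fixed $\epsilon>0$,
\begin{equation}\label{range}
\frac{16(1+\epsilon)\log^2(n)}{n(\log\log(n))^2}\le p\le\frac12 .
\end{equation}
Logarithms are natural, and we write $d=np$.

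\citet{ADV} introduced this problem and an algorithm for it in two parts. Part one tries to place every row by means of a short signature. Part two runs through the permutations that the signatures have not ruled out. Their main theorem (Theorem 1 of that paper) makes two assertions.
\begin{enumerate}
\item[(A)] Under (\ref{range}), the algorithm stops in part one with high probability, and so finds a unique reconstruction in $O(n^2)$ time.
\item[(B)] If (\ref{range}) holds with $36$ in place of $16$, then the expected number of permutations checked tends to $1$ and the expected time is $O(n^2)$.
\end{enumerate}

We prove (A) exactly as stated. We cannot do the same for (B), because it is false: the expected number of permutations checked is at least $c^nn!$ for a constant $c>0$. We therefore change part two on a very unlikely set of inputs, and prove both conclusions of (B) for the modified algorithm in the whole range (\ref{range}).

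Both results come from one tail bound for the number of repeated signatures. Its proof rests on an identity for the multinomial distribution, which averages over the sizes of all classes of columns at once. We need no Chernoff bound, no Stirling estimate, and no distinction between typical and atypical class sizes.

Section 2 reviews earlier work, and Section 3 describes the algorithm and the change. Section 4 states and proves the main result. Section 5 disproves (B) for the original algorithm, and Section 6 proves the three lemmas that we use.

\section{Related Work and Motivation}

The closest work is that of \citet{ADV}. The signatures are theirs, as is the observation that the columns in which two rows differ behave like fair coins. To prove (A), they bound binomial probabilities by Stirling's formula, show by a Chernoff bound that all the relevant classes of columns are large, condition on the class sizes, and estimate an inverse moment within each class. Our Lemma \ref{binomial} is a quickly proved form of their first step, and Lemma \ref{multinomial} replaces the other three. For a single cell, the identity behind Lemma \ref{multinomial} is the classical formula for $\ex[1/(1+X)]$ with $X$ binomial (see \citealp{CS}).

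\citet{BKST} showed that the threshold for $M$ to be determined by its rows and columns is $p\sim\log(n)/(2n)$. Above it, they recover $M$ in $O(n^2)$ time with high probability, by a different algorithm. Their Lemmas 9 and 10 give a short proof of a relative of (A), using Stirling's formula, a concavity argument and a Chernoff bound. That argument is stated for $d\ge C\log^2(n)$ and for a finer signature, which uses columns of every weight.

Signatures of this kind come from the canonical labelling of random graphs, which began with \citet{BES}. The degrees of the neighbours of a vertex were used as a label by \citet{CP} and \citet{MR}. \citet{JKRS} and \citet{GRS} studied how sparse the graph can be before such labels fail. Our change to the algorithm borrows two ideas from work on graph isomorphism. One is to obtain a good expected time by keeping a slower method in reserve for rare inputs, as in \citet{BK}. The other is to guess the images of some vertices and use them to tell the rest apart, which is known as individualization and refinement.

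\section{The Reconstruction Algorithm}

The \emph{weight} of a binary vector is its number of ones, and its \emph{sub-weight} on a set of indices is its number of ones in that set. Let $\mathcal J=(J_k)_k$ be a list of disjoint sets of column positions. Let $\mathcal Q=(Q_k)_k$ be an equally long list of disjoint sets of indices of shredded columns. The \emph{signature of a row} is the vector of its sub-weights on the sets $J_k$. The \emph{signature of the row position} $i$ is the vector of the $i$th entries of the sums $\sum_{j\in Q_k}\gamma_j$.

Call $\sigma$ \emph{admissible} if, for every $i$, the row $\rho_{\sigma_i}$ has the signature of position $i$. Two facts are immediate.
\begin{enumerate}
\item[(a)] If $(\sigma,\tau)$ is a solution and $\tau(J_k)=Q_k$ for all $k$, then $\sigma$ is admissible.
\item[(b)] If the distinct row signatures have multiplicities $x_1,\dots,x_v$, then the number of admissible permutations is either $0$ or $x_1!\cdots x_v!$.
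\end{enumerate}
We call $n-v$ the \emph{number of repeats}. The product $\prod_{i=1}^v\prod_{j=2}^{x_i}j$ has $n-v$ factors, of which the $t$th is at most $t+1$. Hence
\begin{equation}\label{factorial}
x_1!\cdots x_v!\le(n-v+1)! .
\end{equation}

\subsection{Part One}

This part is unchanged from \citet{ADV}. Let
\[
K=\big\{\lfloor d\rfloor,\lfloor d\rfloor+1,\dots,\lfloor d\rfloor+\lfloor\sqrt d\rfloor\big\}.
\]
For $k\in K$, let $J_k$ be the set of positions where $M$ has a column of weight $k$, which we find by adding up the shredded rows. Let $Q_k=\{j:\gamma_j\text{ has weight }k\}$. Every solution has $\tau(J_k)=Q_k$, so by (a) its $\sigma$ is admissible.

Write $T_i=(t_{i,k})_{k\in K}$ for the signature of the $i$th row of $M$. Let $R$ be the number of repeats among $T_1,\dots,T_n$, and let $P=x_1!\cdots x_v!$ be the number of admissible permutations. If $R=0$ and the columns are distinct, then there is one admissible $\sigma$ and one matching $\tau$. In that case we output them and stop.

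\subsection{Part Two}

To \emph{check} a permutation $\sigma$, we stack the rows in the order $\sigma$ and compare the resulting multiset of columns with $\gamma_1,\dots,\gamma_n$. If they agree, we output $\sigma$, one matching $\tau$, and the classes of equal columns. These describe all the solutions that use $\sigma$. The \emph{original algorithm} checks all $P$ admissible permutations.

The \emph{modified algorithm} does the same unless there are very many repeats. Put
\[
h=\big\lceil\log^2(d)/p\big\rceil,\qquad s=\lceil1/p\rceil,\qquad L=\lceil6\log(n)\rceil .
\]
By (\ref{range}), both $h$ and $Ls$ are $o(n)$. If $R\ge h$, we discard the column weights and guess instead. Let $\mathcal J'$ consist of the first $L$ consecutive blocks of $s$ column positions. For every list $\mathcal Q'$ of $L$ disjoint $s$-element subsets of $[n]$, we check all permutations that are admissible for $(\mathcal J',\mathcal Q')$, and never output the same $\sigma$ twice. For any solution, one of the guesses is $\mathcal Q'=\tau(\mathcal J')$, so by (a) nothing is missed.

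There are at most $G=\binom ns^L$ guesses. Let $T'_i$, $R'$ and $P'$ be the analogues of $T_i$, $R$ and $P$ for the row signatures on $\mathcal J'$, with $P'$ the product of factorials in (b). They do not depend on the guess. Since the blocks are fixed, $T'_1,\dots,T'_n$ are independent.

\subsection{An Example}

Suppose that the rows of $M$ are $1100$, $0110$, $0011$ and $1001$. Every row and column has weight $2$, so all rows have the same signature in part one, and $P=24$. For illustration, take the blocks $\{1\}$ and $\{2\}$. The new signatures $(1,1)$, $(0,1)$, $(0,0)$ and $(1,0)$ are distinct, so each of the twelve guesses leaves at most one permutation to check. Eight guesses leave one, and these give the eight solutions.

\subsection{Time Complexity}

We work in the RAM model. For given lists of sets, computing the signatures and grouping them by radix sort takes $O(n^2)$ time. The same bound covers generating a permutation, checking it, and looking it up in a trie of earlier outputs. Thus part one takes $O(n^2)$ time, and the modified algorithm takes $O(n^2W)$ time, where
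\[
W=\begin{cases}P&\text{if }R<h,\\ GP'&\text{if }R\ge h.\end{cases}
\]
As in the original paper, a run that stops in part one counts as checking one permutation. The number of permutations checked then lies between $1$ and $W$.

\section{Main Result}

\begin{theorem}\label{main}
Fix $\epsilon>0$, let $p$ satisfy (\ref{range}), and let $n\to\infty$.
\begin{enumerate}
\item[(i)] The original and the modified algorithm both stop in part one with probability tending to $1$. In particular, with high probability $M$ is uniquely reconstructible and is recovered in $O(n^2)$ time.
\item[(ii)] For the modified algorithm, the expected number of permutations checked tends to $1$, and the expected running time is $O(n^2)$.
\end{enumerate}
\end{theorem}

We start with two elementary estimates. Let $b_k=\prob(\bin(n,p)=k)$.

\begin{lemma}\label{binomial}
There is an absolute constant $c>0$ such that, if $p\le\frac12$ and $d$ is large enough, then $b_k\ge c/\sqrt d$ for every integer $k$ with $|k-d|\le2\sqrt d$.
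\end{lemma}

\begin{lemma}\label{multinomial}
No value of a $\bin(N,\frac12)$ variable has probability greater than $(N+1)^{-1/2}$. Moreover, if $N_1,\dots,N_D$ are the counts in $D$ of the cells of a multinomial distribution with $n$ trials, and these cells have probabilities $a_1,\dots,a_D>0$, then
\[
\ex\left[\prod_{\ell=1}^D(N_\ell+1)^{-1/2}\right]\le\prod_{\ell=1}^D(na_\ell)^{-1/2}.
\]
\end{lemma}

The idea is easiest to see for two rows. Let $N_k$ count the columns of weight $k$ in which rows $1$ and $2$ differ. These counts are multinomial, with $na_k=2b_kk(n-k)/(n-1)=\Omega(\sqrt d)$ for $k\in K$. Exchanging the first two entries of a column changes neither its weight nor its probability. So $T_1=T_2$ requires exactly half of $N_k$ fair coins to land heads for every $k\in K$, and
\[
\prob(T_1=T_2)\le\ex\left[\prod_{k\in K}(N_k+1)^{-1/2}\right]\le\prod_{k\in K}(na_k)^{-1/2}\le d^{-(1/4-o(1))\sqrt d}.
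\]
Under (\ref{range}) this is $o(n^{-2})$, which is all that (i) requires of the signatures. The next lemma runs the same argument on many rows at once.

\begin{lemma}\label{repeats}
Assume (\ref{range}), and put $\delta=\min\{1,\sqrt{1+\epsilon}-1\}$ and $\eta=n^{-\delta}$. For all large $n$,
\[
\prob(R\ge r)\le\frac{\eta^r}{r!}\quad\text{for }1\le r\le h,
\qquad\text{and}\qquad
\prob(R'\ge r)\le\frac{\eta^r}{r!}\quad\text{for all }r\ge1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Two given columns are equal with probability $(1-2p(1-p))^n\le e^{-d}$. Hence the probability of entering part two is at most
\[
\prob(R\ge1)+n^2e^{-d}\le\eta+n^2e^{-d}\to0,
\]
which proves (i).

For (ii), it suffices to show that $\ex[W]\le1+o(1)$. By (\ref{factorial}), we have $P\le(R+1)!$ and $P'\le(R'+1)!$. Lemma \ref{repeats} gives
\[
\ex\big[P\,\mathbf 1_{\{R<h\}}\big]\le1+\sum_{r\ge1}(r+1)\eta^r=1+o(1).
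\]
Since $P'\le h!$ when $R'<h$, it also gives
\[
\ex\big[P'\,\mathbf 1_{\{R\ge h\}}\big]\le h!\,\prob(R\ge h)+\sum_{r\ge h}(r+1)!\,\prob(R'\ge r)\le\eta^h+\sum_{r\ge h}(r+1)\eta^r\le3(2\eta)^h,
\]
where we used $r+1\le2^r$ and $\eta\le\frac14$. Finally, $\binom ns\le(en/s)^s\le(ed)^s$, so
\[
\log(G)\le Ls\log(ed)=O\big(\log(n)\log(d)/p\big)=o(h\log(n)).
\]
The case $R\ge h$ therefore contributes at most $3G(2\eta)^h=n^{-(\delta-o(1))h}=o(1)$ to $\ex[W]$.
\end{proof}

\section{Expected Time of the Original Algorithm}

Assertion (B) fails because of an event that is exponentially unlikely but factorially expensive.

\begin{proposition}\label{false}
Suppose that $p\le\frac12$ and $np\to\infty$, and let $c$ be the constant of Lemma \ref{binomial}. Then $\ex[P]\ge c^nn!$ for all large $n$. In particular, the expected running time of the original algorithm is not bounded by any polynomial in $n$.
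\end{proposition}

\begin{proof}
At least $\sqrt d$ integers $k$ satisfy $d-2\sqrt d\le k<\lfloor d\rfloor$. By Lemma \ref{binomial}, each column thus has its weight outside $K$ with probability at least $c$. The columns are independent, so with probability at least $c^n$ this happens to all of them. Then every signature is the zero vector, and all $n!$ permutations are checked.
\end{proof}

The same event locates the error in the original proof of (B). That proof bounds the probability that $k$ given rows share a signature by $\prob(T_1=T_2)^{k-1}$. For $k=n$ the first quantity is at least $c^n$, while under (\ref{range}) the second is at most $n^{-2(n-1)}$.

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{binomial}]
For $|k-d|\le2\sqrt d$, we have
\[
\frac{b_{k+1}}{b_k}=1+\frac{d+p-k-1}{(k+1)(1-p)}=1+O(d^{-1/2}).
\]
There are at most $4\sqrt d+1$ such $k$, so the corresponding $b_k$ are within a constant factor of one another. By Chebyshev's inequality, their sum is at least $\frac34$.
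\end{proof}

\begin{proof}[Proof of Lemma \ref{multinomial}]
With $u=\lceil N/2\rceil$, the largest probability of a $\bin(N,\frac12)$ variable is $\prod_{i=1}^u\frac{2i-1}{2i}$. Its square is at most $\prod_{i=1}^u\frac{2i-1}{2i+1}=\frac1{2u+1}\le\frac1{N+1}$.

For the second claim, merge all other cells into a cell $0$ of probability $a_0$. Summing over non-negative integers with $y_0+\dots+y_D=n$, we get
\[
\ex\left[\prod_{\ell=1}^D\frac1{N_\ell+1}\right]
=\frac{n!}{(n+D)!\,a_1\cdots a_D}\sum_{y}(n+D)!\,\frac{a_0^{y_0}}{y_0!}\prod_{\ell=1}^D\frac{a_\ell^{y_\ell+1}}{(y_\ell+1)!}
\le\prod_{\ell=1}^D\frac1{na_\ell},
\]
because the summands are the probabilities of distinct outcomes of a multinomial distribution with $n+D$ trials. Now apply $\ex[\sqrt Z]\le\sqrt{\ex[Z]}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{repeats}]
Suppose that $R\ge r$, and choose one representative row for each signature. At least $r$ rows are not representatives. So there are a set $A$ of $r$ rows and a map $f:A\to[n]\setminus A$ such that $T_i=T_{f(i)}$ for all $i\in A$. There are at most $n^{2r}/r!$ choices of $(A,f)$, so it is enough to show, for each fixed choice, that
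\begin{equation}\label{goal}
\prob\big(T_i=T_{f(i)}\text{ for all }i\in A\big)\le n^{-(2+\delta)r}.
\end{equation}
The same reduction applies to $R'$ and the $T'_i$.

We begin with the $T'_i$. The sub-weight of a row on a block is even or odd with probabilities $\frac12(1\pm(1-2p)^s)$, and both are at most $\frac12(1+e^{-2})\le e^{-1/2}$. The blocks are disjoint, so $T'_i$ takes no value with probability greater than $e^{-L/2}\le n^{-3}$. Conditioning on the rows outside $A$ proves (\ref{goal}) for the $T'_i$, for every $r$.

We turn to the $T_i$, with $r\le h$. Since $3h\le n$, we can fix $h$ disjoint pairs of rows that avoid $f(A)$, such that the elements of $A$ lie in $r$ different pairs. Say that a column \emph{splits} a pair if its entries in the two rows differ. In each column that splits some pair, \emph{mark} one of the split pairs uniformly at random, independently of the other columns. For $i\in A$ and $k\in K$, let $N_{i,k}$ be the number of columns of weight $k$ whose marked pair contains $i$.

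The marked columns are i.i.d., so the $N_{i,k}$ are cell counts of a multinomial distribution with $n$ trials. A column splits no pair with probability $(1-2p(1-p))^h\le e^{-ph}\le e^{-\log^2(d)}$. By the symmetry among the $h$ pairs and by Lemma \ref{binomial}, the probability $a_{i,k}$ of the cell $(i,k)$ satisfies
\[
na_{i,k}\ge\frac nh\left(b_k-e^{-\log^2(d)}\right)\ge\frac{c\sqrt d}{4\log^2(d)}=:\lambda .
\]

Now reveal the marks and all entries of $M$, except the two entries of the marked pair in each column. Exchanging those two entries changes neither the probability of the column nor the set of pairs that it splits. Hence the hidden pairs are conditionally independent, and each is $(1,0)$ or $(0,1)$ with probability $\frac12$.

What we have revealed determines every column weight and every $N_{i,k}$. It also determines every $T_{f(i)}$, since the rows in $f(A)$ lie in no pair. For $i\in A$ and $k\in K$, the sub-weight $t_{i,k}$ is a known number plus the number of heads among $N_{i,k}$ fair coins, and different $(i,k)$ use different coins. By both claims of Lemma \ref{multinomial},
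\[
\prob\big(T_i=T_{f(i)}\text{ for all }i\in A\big)\le\ex\left[\prod_{i\in A}\prod_{k\in K}(N_{i,k}+1)^{-1/2}\right]\le\left(\lambda^{-|K|/2}\right)^r .
\]
Finally, $\lambda=d^{1/2-o(1)}$ and $|K|\ge\sqrt d$, while (\ref{range}) gives $\sqrt d\log(d)\ge(8\sqrt{1+\epsilon}-o(1))\log(n)$. Therefore
\[
\lambda^{-|K|/2}\le\exp\left\{-\left(\tfrac14-o(1)\right)\sqrt d\log(d)\right\}\le n^{-2\sqrt{1+\epsilon}+o(1)}\le n^{-(2+\delta)}
\]
for all large $n$. This last bound does not involve $r$, $A$ or $f$, so (\ref{goal}) follows.
\end{proof}

\end{document}
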